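# Perfect Simulation for Polygonal Markov Fields at All Temperatures, with Linear Cost for Weak Interactions and Free Boundary

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Van Lieshout & Schreiber (2007) gave perfect samplers for the length-interacting Arak process with empty boundary at inverse temperatures $\beta\ge2$. We add an area parameter $\alpha$ and give a rejection sampler that is exact for all real $\alpha,\beta$, with empty or free boundary. Our main result concerns high temperatures. If $|\alpha|+|\beta|$ is below a positive, non-explicit constant, the field with free boundary in a rectangle can be sampled exactly at an expected cost, in real arithmetic, proportional to the area. The same holds for rectangular windows of its thermodynamic limit. The proof represents the Arak process as a local function of independent variables, apart from rare clusters.

*Key words:* Arak process, area interaction, Bernoulli factory, clan of ancestors algorithm, high temperature, perfect simulation

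## 1. Introduction

Perfect simulation, in the sense of Propp & Wilson (1996), removes the need to estimate how long a Markov chain must run. It is attractive for the polygonal Markov fields of Arak & Surgailis (1989), which serve as priors in image segmentation and are usually simulated by Metropolis methods (Clifford & Nicholls, 1994; Schreiber, 2005).

The Arak process with free boundary can be drawn directly from its dynamic representation. For its Gibbsian modifications, the known perfect samplers use Poisson processes of contours and work at low temperature. Schreiber (2005) gave a scheme for large values of the length parameter $\beta$. Van Lieshout & Schreiber (2007) obtained practical algorithms for $\beta\ge2$ with empty boundary, and left open the high-temperature and area-interacting regimes. Schreiber (2008) treated non-homogeneous fields, again in the consistent case and at low temperature, and proved exponential decay of correlations for consistent fields with two edge directions. The linear-time samplers of Feng *et al.* (2022) and Anand *et al.* (2023) assume finite range and mixing uniform in the boundary condition, neither of which is available here.

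We prove two results for the field with length parameter $\beta$ and area parameter $\alpha$. Theorem 1 removes the restrictions $\beta\ge2$ and $\alpha=0$, for both empty and free boundary. It is elementary and makes no claim of efficiency. Theorem 2 is the main result. For small $|\alpha|+|\beta|$ and free boundary, it gives a perfect sampler whose expected cost in a rectangle is linear in the area. It also shows that these fields converge exponentially fast to a thermodynamic limit, which can be sampled at the same cost. To our knowledge, no sampler of polynomial cost was known in this regime except at $\alpha=\beta=0$. The constants in theorem 2 are not explicit, and it does not cover the empty boundary.

At high temperature contours are not rare, so we look for other rare objects. We show that the particle system tracing the field forgets its initial state locally, and hence regenerates in most large blocks. The failures form sparse clusters, to which we apply the clan of ancestors method of Fernández *et al.* (2002). Several other ingredients are borrowed. The discrete fields in lemma 2 come from Schreiber & Van Lieshout (2010), and the expansion used there is akin to the product shock measures of Krebs *et al.* (2003). The two-step minorization follows an idea of Aldous & Diaconis (1987). Splitting is due to Nummelin (1978), and we implement it with a Bernoulli factory, as Lee *et al.* (2014) do. Local coding of Markov fields by independent variables was studied by Van den Berg & Steif (1999).

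Section 2 recalls the fields and their dynamic representation. Section 3 proves the loss of memory, and section 4 derives the cluster representation. The samplers are given in section 5, and section 6 concludes.

## 2. Polygonal Markov fields and their dynamic representation

### 2.1. Length- and area-interacting polygonal Markov fields

Let $D\subset\mathbb R^2$ be bounded, open and convex. A configuration $\gamma$ is a finite graph in $\bar D$ whose edges are non-crossing segments, no two collinear, with vertices of degree 2 in $D$ and degree 1 on $\partial D$. It carries one of the two black and white colourings that change across every edge. Let $\mu$ be the isometry-invariant measure on lines that gives mass 2 to the lines hitting a unit segment. The *Arak process* $\mathcal A_D$ has law proportional to

$$\exp(-2\ell(\gamma))\prod_{e}\mu(\mathrm dl_e),\tag{1}$$

where $\ell$ is length and $l_e$ is the line of the edge $e$. For $\alpha,\beta\in\mathbb R$, put

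$$\mathcal H_D(\gamma)=\alpha\,|\mathrm{black}(\gamma)\cap D|+\beta\,\ell(\gamma\cap D).\tag{2}$$

Reweighting $\mathcal A_D$ by $\exp(-\mathcal H_D)$ gives the field $\mathcal A_D^{[\alpha,\beta]}$ with *free boundary*.

For the *empty boundary*, $D$ may be any bounded open set with piecewise smooth boundary. Take a convex $D'\supset\bar D$, condition $\mathcal A_{D'}$ on having all edges in $D$ and $\partial D'$ white, and reweight by $\exp(-\mathcal H_D)$. For $\alpha=0$ this is the model of Van Lieshout & Schreiber (2007).

Distances between laws are in total variation. *Cost* counts arithmetic operations, comparisons and elementary functions on exact reals, array look-ups and uniform random numbers.

### 2.2. The dynamic representation

Call the coordinates $(t,y)$ time and height. A particle has a direction $\vartheta\in(-\pi/2,\pi/2)$ and speed $|\tan\vartheta|$. Its *free path* runs straight over an exponential length of rate 2, turns to a direction $\vartheta'$ with density $|\sin(\vartheta-\vartheta')|/2$, and so on. Equivalently, it turns onto each line $l$ that it meets with intensity $\mu(\mathrm dl)$. Pairs of particles are born at the intersections of unordered pairs of lines, with intensity $\mu(\mathrm dl)\mu(\mathrm dl')$, which amounts to $\pi$ births per unit area. Two particles that meet are annihilated. We generate the free paths in full and independently, and then perform the annihilations chronologically.

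A *state* is a finite set of particles at a common time. States are tacitly in general position, as almost surely all those that arise are. Let $\Pi_I$ be the Poisson state on an interval $I$ with intensity $\cos\vartheta\,\mathrm d\vartheta\,\mathrm dy$. We use the following facts (Arak & Surgailis, 1989; Schreiber, 2008, theorems 1 and 2).

- **(A1)** Allow births in $D$, let further particles enter $D$ along Poisson lines of intensity $\mu$, and kill particles on exit. The trajectories, coloured by a fair coin, have the law of $\mathcal A_D$.
- **(A2)** The fields $\mathcal A_D$ are the restrictions of one field $\mathcal A$ in the plane.
- **(A3)** The state of $\mathcal A$ on $\{t\}\times I$ is distributed as $\Pi_I$.

## 3. Loss of memory in the particle system

### 3.1. Free paths

Let $W$ be a large integer and put

$$T=8\lceil\log^2W\rceil,\qquad N=T^2W,\qquad v=W^{2/3},\qquad J_a=[-aW,aW].$$

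The *system* $(x,J)$ starts from the state $x$, has births in $[0,T]\times J$, and has no boundary. Here $J=J_a$ for some fixed $a\le1$. The terms $o(1)$ and 'with high probability' (whp) refer to $W\to\infty$, uniformly over initial states with $O(N)$ particles at heights $O(W)$.

Speeds above $v$ are *fast*, and a state without fast particles is *slow*. The lines $y=jW/2000\pm vt$, $j\in\mathbb Z$, are *barriers*. A free path is *tame* if

- it has at most $T$ edges and length at most $T$ in each time interval $[i,i+1]$, $i\in\mathbb Z$;
- none of its fast edges meets a barrier or a line $t=i$, $i\in\mathbb Z$.

**Lemma 1**
*In the system $(x,J)$ the following hold whp.*

*(a) Only $o(N)$ paths are born, and every path of $x$ turns before time $T/2$.*

*(b) If $x$ is slow, all paths are tame. For general $x$ this holds if the first edges of its paths are exempt from the condition on fast edges.*

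*(c) No more than $N/16$ paths of $x$ are pairwise disjoint up to time $T/2$.*

*Proof.* Part (a) holds because $TW=o(N)$ and $Ne^{-T}\to0$.

Each new edge lasts more than one time unit with probability bounded below. Hence the first tameness condition fails for a given path with probability $O(Te^{-cT})$. A path satisfying it has at most $T^2$ edges and can reach only a total length $O(T^3)$ of barriers and lines $t=i$. A fast line meets these at an angle of at most $2/v$, so the offending lines have $\mu$-measure $O(T^3/v^2)$. The path turns onto one of them with probability $O(T^5/v^2)=o(1/N)$. Similarly, the expected number of births with an offending first edge is $O(T^3W/v^2)=o(1)$. This proves (b).

For (c), note that each turn leads to $|\vartheta|\le\pi/8$ with probability bounded below, and that the next direction then has density bounded below on $\pi/4\le|\vartheta'|\le\pi/3$. So, after an initial piece, a free path splits into independent identically distributed pieces with exponential moments and symmetric, non-degenerate height increments. By Donsker's theorem, two paths starting within distance 1 cross before time $T/2$ whp, whatever their directions. Divide all but $O(gW)$ particles into groups of $g$ lying in a common unit interval. In all but a fraction $o(1)$ of the groups, every two paths cross. A pairwise disjoint family thus has $O(N/g)+o(N)$ members, and we take $g$ large. ∎

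A tame path cannot enter a trapezoid lying above a rising barrier and below a falling one. As $vT=o(W)$, this has two consequences.

- **(L)** If all paths are tame, the coloured evolution over an interval of heights is determined by the paths that start, and the initial colours, within distance $W/1000$ of it.
- **(P)** If the initial state is slow whp and is Poisson on $J_{a+0.001}\subset J$, the evolution over $J_a$ is within $o(1)$ of $\mathcal A$. Colours may be included if the initial colouring is fair.

Property (P) follows from (A1) for the trapezoid, since the lines entering through its oblique sides have measure $O(T/v)$. All of this applies equally to systems started at a later integer time.

### 3.2. Growth of a Poisson interval

Fix $0<a<b$ with $J_b\subset J$. The *record* $O_t$ consists of the trajectories outside $J_b$ up to time $t$, together with the whole state at time $t$. The next lemma says that a Poisson interval erases the initial state next to it from the record.

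**Lemma 2**
*Let $I\subset J_a$ be an interval of length $w$, and let $I^+$ extend from its lower end to $aW$. Let $x$ have no particles in $I$, and put $m=1+\sum_{z\in x}e^{-\mathrm{dist}(z,I)}$. For $T/8\le t\le T$, the laws of $O_t$ for the initial states $x\cup\Pi_I$ and $(x\setminus I^+)\cup\Pi_{I^+}$ are within $Cm^2e^{-w}+o(1)$ of each other, where $C$ is an absolute constant.*

*Proof. Step 1: discretization.* At the price of an error $o(1)$, kill particles on leaving a box of height $O(W)$. Take the lines of $x$ together with Poisson lines of intensity $n\mu$ hitting the box. Put $p=1/n$ and $q=p/(1+p)$. At any time each line is vacant (0) or occupied (1). When two lines cross, their values change by the kernel $M$ given by

$$00\to11\ \text{with probability }p^2,\qquad 10\leftrightarrow01\ \text{with probability }p,\qquad 11\to00\ \text{always}.$$

The first move is omitted outside $J$. Let $\rho=(1-q)\delta_0+q\delta_1$. A Poisson interval is modelled by independent values of law $\rho$ on the lines through it. Elsewhere only the lines of $x$ are initially occupied.

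By Mecke's formula, a configuration that uses no line twice has a density, with respect to $\prod\mu(\mathrm dl)$ over its new lines, which converges to that of the particle system as $n\to\infty$. Indeed, each new line contributes $np$ or $nq$, the factors $1-p$ give $e^{-2\ell}$, and the factors $1-p^2$ and $1-q$ give the void probabilities of births and initial particles. By Scheffé's lemma the laws converge in total variation. It therefore suffices to prove the bound given the lines, on an event whose probability tends to 1 as $n\to\infty$.

By the Glivenko–Cantelli theorem for Vapnik–Chervonenkis classes, we may assume that $p$ times the counting measure of the lines is as close to $\mu$ as we wish, uniformly over sets of lines that hit a given segment or disc and have direction in a given interval.

*Step 2: a signed expansion.* Put $d=\delta_1-\delta_0$, so that $\delta_s=\rho+(s-q)d$. Direct calculation gives

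$$\begin{aligned}
(\rho\otimes\rho)M&=\rho\otimes\rho,\\
(d\otimes\rho)M&=(1-q)\,d\otimes[(1-p-p^2)\delta_0-p^2\delta_1],\\
(d\otimes\delta_0)M&=(1-p-p^2)\,d\otimes\rho+q\,[(2-p^2)\delta_0-\delta_1]\otimes d,\\
(d\otimes\delta_1)M&=-p\,d\otimes\rho+(1-q)\,[p^2\delta_1-\delta_0]\otimes d.
\end{aligned}\tag{3}$$

Write $s_l$ for the initial value of a line $l$. Telescope the difference of the two initial laws over the lines $g$ through $I^+\setminus I$, moving upwards. Then telescope each term over the lines $f$ below $I$, moving downwards as far as the *fence* at height $-(a+b)W/2$. This gives terms with coefficient $(s_f-q)(s_g-q)$ and factors $d$ on $f$ and $g$, and terms with coefficient $s_g-q$ and a factor $d$ on $g$ only.

Call the factors $d$ *markers*. The *inner* lines, between the markers or between the fence and the single marker, carry $\rho$. The remaining *outer* lines carry point masses. By (3), each term evolves into a signed sum of terms of the same form:

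1. Two inner lines cross without change. Two outer lines cross by the usual random rule.
2. An inner line that crosses a marker becomes outer.
3. When an outer line crosses a marker, either it becomes inner, or the marker moves onto it and the old marker line becomes outer.
4. While there is no lower marker, an inner line crossing the fence becomes outer, with a value drawn from $\rho$. An outer line of value $s$ crossing the fence becomes inner with weight 1, or becomes the lower marker with weight $s-q$.

Stop a term at time $t$, or when a marker leaves $J_b$, or when the upper marker meets the lower marker (the fence, if there is none). Until then the recorded trajectories involve only outer lines. Afterwards the true evolution cannot increase the norm. The distance to be bounded is thus at most 4 times the total absolute weight of the stopped terms.

*Step 3: one marker.* At any crossing of a marker, the absolute weights in (3) sum to at most $1+2p$. Those for which the marker keeps its line sum to at most $1-p$. A marker always turns towards the inner lines, so its direction is monotone and its path meets any other line at most twice.

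Divide the directions into 100 bins of width $\phi=\pi/100$, and the marker path into pieces of unit length. From any starting point, the continuations over one piece have total absolute weight at most $e^{26}$, as the lines hitting a unit disc have measure $2\pi$.

Consider only the continuations that stay in one bin. Their chords have length at least $\cos\phi$. The lines crossing the chord with direction outside the bin have measure at least $2\cos\phi-\phi$, and each contributes at most $1-p$. The lines in the bin that hit the unit disc have measure $2\phi$. The total weight of the leaves of a tree is at most the largest product, along a branch, of the total weights at its nodes. These continuations therefore have total weight at most $e^{-3/2}$, because $2\cos\phi-9\phi>3/2$.

At most 100 pieces change bin. So the histories that complete $k$ pieces have total weight at most $Ce^{-5k/4}$.

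Now let a marker and the outer lines behind it choose each branch with probability proportional to its absolute weight. Let $Z$ be the running product of the normalizing constants, and $L$ the length travelled by the marker. Within one piece $Z$ grows by a factor of at most $e^{26}$. Summing over $k$ gives

$$\mathbb E\sup Ze^{L}\le C,\tag{4}$$

uniformly in the starting configuration.

*Step 4: summation.* Until a term is stopped, its upper and lower sides evolve independently. If it starts with markers at heights $y_f,y_g$, their lengths at stopping sum to at least $\min(|y_f-y_g|,T/8)$. By (4), such terms contribute at most

$$C\sum_{f,g}|s_f-q||s_g-q|\,\big(e^{-|y_f-y_g|}+e^{-T/8}\big)\le C(m+2)^2e^{-w}+O(N^2e^{-T/8}).$$

For a term that starts with the fence, the lengths at stopping sum to at least $T/8$. A particle below the fence is removed when it first crosses it, so the expected sum of $|s-q|$ over upward crossings is $O(N)$. Applying (4) to the upper marker and to each possible lower marker, we find that these terms also contribute $O(N^2e^{-T/8})$, which is $o(1)$. ∎

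We now dispense with the Poisson interval, by showing that the system creates one.

**Lemma 3**
*Let $x,x'$ be slow and $J\supset J_b$.*

*(a) If $a\le b-0.003$ and $T/8\le t\le T$, the state in $J_a$ at time $t$ is within $o(1)$ of $\Pi_{J_a}$.*

*(b) Suppose that $a\le b-0.01$, that $x,x'$ agree outside $J_a$, and that their sizes have equal parity. Then their laws of $O_{T/2}$ are within $o(1)$ of each other.*

*(c) If $a\le b-0.02$, the coloured state in $J_a$ at time $T/2$ is within $o(1)$ of $\Pi_{J_a}$ with a fair colouring.*

*Proof.* (a) Let $I$ be the lowest $T$ units of $J_{a+0.002}$. By (L), we may replace $x$ on $I$ by $\Pi_I$. By lemma 2, we may then make the state Poisson on all of $J_{a+0.002}$. Now use (P) and (A3).

(b) Couple the two systems by common free paths. By (L), they agree outside $J_{a+0.001}$ whp. At time $t_0=T/4$ give the surviving particles fresh free paths, again in common. By (a), the state in $F=[-(a+0.004)W,-(a+0.003)W]$ is then within $o(1)$ of $\Pi_F$.

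Fix $\delta>0$ and a large $w$. For an interval $I$ of length $w$ near the middle of $F$, put $Q_I=[t_0,t_0+1]\times I$. We define two independent events.

First, consider the free paths up to time $t_0+1$ of the particles present in $F$ at time $t_0$ or born in $F$ outside $Q_I$. Let $E_I$ be the event that none meets $Q_I$ and that their endpoints $z$ satisfy $\sum e^{-\mathrm{dist}(z,I)}\le w$.

Second, consider the paths born in $Q_I$. On the event that they stay in $Q_I$, the state they leave has positive density at almost every state of even size. To see this, join the particles of that state in neighbouring pairs by nearly vertical edges just before time $t_0+1$. By thinning, we obtain an event $E_I'$ of positive probability on which the paths stay in $Q_I$, and given which their final state is within $\delta$ of $\Pi_I$ conditioned on even size.

In the ideal case $F=\mathbb R$ with a Poisson state, the free paths form a Poisson process that is ergodic under shifts of height. With positive probability no outside path meets $Q_I$. Given this, the sum in $E_I$ has mean bounded independently of $w$. Hence $\theta=\mathbb P(E_I\cap E'_I)>0$ in the ideal case. By the ergodic theorem there is a number $k$, independent of $W$, such that adjacent intervals $I_1,\dots,I_k$ satisfy

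$$\mathbb E\Big|\frac1{k\theta}\sum_{j=1}^k\mathbf 1(E_{I_j}\cap E'_{I_j})-1\Big|\le\delta+o(1)$$

in the actual system. Up to an error $O(\delta)+o(1)$, we may therefore condition on a single event $E_I\cap E_I'$.

Condition also on all paths up to time $t_0+1$ other than those born in $Q_I$. Whp the two records agree so far, and the states are $\tilde x\cup\xi$ and $\tilde x'\cup\xi$, where $\xi$ is the state left by $Q_I$. Here $\tilde x,\tilde x'$ avoid $I$, agree outside $J_{a+0.001}$, have equal parity, and have $m\le w+2$.

If $\xi$ were $\Pi_I$, lemma 2 with $a+0.005$ in place of $a$ would bring both laws of the record within $O(w^2e^{-w})+o(1)$ of the same law. Parity is conserved, so conditioning on even $|\xi|$ means conditioning both records on the same event, of probability at least $1/2$. This at most doubles their distance. The total error is $O(\delta+w^2e^{-w})+o(1)$, and (b) follows.

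(c) Add two slow particles at heights near $\pm(a+0.005)W$, reversing the colours between them. By (b), the law of the coloured final state changes by $o(1)$. By (L), its colours in $J_a$ are reversed whp. Combine this with (a). ∎

### 3.3. A common minorant

Call $x$ *regular* if it is a slow coloured state of at most $N$ particles in $J_{1/2}$. Let $P_x$ be the law of the family of free paths of the system $(x,J_{1/2})$. The family is *good* if all paths are tame, every path of $x$ turns, at most $N/8$ paths are born, and no more than $N/8$ paths of $x$ are pairwise disjoint. Surviving paths are disjoint, so a good family leaves at most $N/4$ particles, all slow, whatever other paths are present.

We define a part $\varphi$ of the input and a *summary* $Y$ of the output in two ways.

- *Type A.* $\varphi$ is trivial, and $Y$ is the coloured final state in $J_{1/4}$.
- *Type B.* $\varphi$ is the coloured part of $x$ outside $J_{1/4}$, and $Y$ consists of the free paths starting outside $J_{0.49}$ and the final state in $J_{0.495}$.

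**Lemma 4**
*For either type there are measures $\nu_\varphi$, of mass $1-o(1)$ uniformly in $\varphi$, such that $P_x(\text{good},\,Y\in\cdot)\ge\nu_{\varphi(x)}$ for every regular $x$.*

*Proof.* Fix $\varphi$. We construct sub-probability kernels with

$$P_x(\text{good},\,Y\in\cdot)\ge(1-o(1))\int K_1(x,\mathrm dz)K_2(z,\cdot),\tag{5}$$

such that the rows of each kernel have mass $1-o(1)$ and are within $o(1)$ of one another. Each kernel generates some halves of free paths, and discards the outcome if the relevant conclusions of lemma 1 fail for them. The halves generated by neither kernel are conditionally independent of the rest and satisfy those conclusions whp. This gives the factor $1-o(1)$ in (5).

For type A, $K_1$ generates all first halves and returns the coloured state $z$ in $J_{0.4}$ at time $T/2$. The kernel $K_2$ runs the system $(z,J_{0.4})$ for the remaining time, which determines $Y$ by (L). Lemma 3(c) applies to both kernels.

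For type B, $K_1$ generates the first halves of the paths starting in $J_{0.35}$. Its value $z$ consists of those starting outside $J_{0.34}$ and the state in $J_{0.345}$ at time $T/2$. Up to an error $o(1)$, this is a randomized function of the record for $b=0.33$, since free paths continue independently after annihilation. The colours in $\varphi$ fix the parity of $x$, so lemma 3(b) applies with $a=1/4$.

The kernel $K_2$ generates the first halves of the other paths, whose law depends only on $\varphi$. By (L), these and $z$ determine the whole state at time $T/2$. It then runs the system to time $T$, continues the annihilated paths among those it has generated, and returns $Y$. For two values of $z$ and the same outer paths, the states at time $T/2$ agree outside $J_{0.36}$ and have equal parity. So lemma 3(b) applies with $a=0.36$ and $b=0.48$.

Let $P$ and $Q$ be fixed rows of $K_1$ and $K_2$. Let $f_x\le1$ and $g(z,\cdot)\le1$ be the densities of $K_1(x,\cdot)\wedge P$ and $K_2(z,\cdot)\wedge Q$ with respect to $P$ and $Q$. Then $\int(1-f_x)\,\mathrm dP\le\delta$ for some $\delta=o(1)$. As $f_xg\ge g-(1-f_x)$, the integral in (5) dominates

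$$\Big(\int g(z,y)P(\mathrm dz)-\delta\Big)_+Q(\mathrm dy).$$

This measure does not depend on $x$ and has mass $1-o(1)$. ∎

## 4. Cluster representation for the Arak process

### 4.1. Splitting

Tile the plane with the *blocks* $[kT,(k+1)T)\times((j+k/2)W+J_{1/2})$, $j,k\in\mathbb Z$. Blocks with the same $k$ form a *row*, of type A for even $k$ and type B for odd $k$. Barriers are drawn from the start of each row. The *parents* of a block are the two blocks of the previous row that touch it. Distances between blocks refer to the graph of touching blocks.

Free paths will be generated by *jobs*. A job in a block $B$ receives at most $N$ particles located in $B$. It may also generate the births in $B$ from a given time onwards, stopping after $N/2$ births. It extends each of its at most $2N$ paths to the end of the row, or until it has added length $T^2$.

At the start of a row, the particles in $B$ are divided among as few *initial* jobs as possible. The first of these is always present and handles the births. It is *principal* if the whole input of $B$ is regular and births are allowed throughout $B$. An initial job is good if its output is good in the sense of section 3.3, with the exemption of lemma 1(b).

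A job that leaves work undone passes it to at most three *continuation* jobs, two for paths and one for births, in each of $B$ and its two neighbours in the row. A continuation job is good if it completes its work. By lemma 1 and the length bound in its proof, every job is good whp.

We need two published results.

- If $C>1$ and $\epsilon>0$ are known and $Cs\le1-\epsilon$, a coin of probability $Cs$ can be made from coins of unknown probability $s$, with at most $9.5C/\epsilon$ flips on average (Huber, 2016).
- Functions defined from semi-algebraic ones by first-order formulae are semi-algebraic. A finite-valued semi-algebraic function is evaluated by finitely many polynomial sign tests, is locally constant off a null set, and has a bounded number of jumps along axis-parallel lines (Bochnak *et al.*, 1998, chapter 2).

**Lemma 5**
*Let $0<\eta<1/2$ and let $W$ be large enough. The output law of every job can be written as $(1-\eta)G+\eta R$, where $G$ is concentrated on good outputs, and $G$ and $R$ can be sampled at an expected cost bounded uniformly in the input. For a principal job, $G$ can be sampled in two stages, the first of which produces $Y$ from $\varphi$ alone.*

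*Proof.* Consider a principal job. A good output is described by combinatorial data from a finite set and a bounded number of new lines. Its summary is described, given $\varphi$, by such data and some of these lines. Parametrize lines by $\tan(\vartheta/2)$ and their signed distance from the origin of the block. Let $y$ encode the summary and $u$ the rest, listing lines lexicographically. Both range over finite unions of bounded boxes.

On good outputs $P_x$ has a bounded density $f(x,y,u)$, which is a semi-algebraic function times $\exp(-2\times\text{total length})$. Put $m(x,y)=\int f\,\mathrm du$.

Fix a small $\zeta>0$. Approximate $f$ uniformly by a finite-valued semi-algebraic function, and replace the integral by a Riemann sum. The bound on the number of jumps, applied one coordinate at a time, makes the error uniform. We obtain a finite-valued semi-algebraic $\hat m$ with $|m-\hat m|\le\zeta$. Define

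$$g(\varphi,y)=\inf_{x:\,\varphi(x)=\varphi}\ \limsup_{y'\to y}\hat m(x,y')-\zeta,$$

and reset $g$ to 0 where it is below $\zeta$. This function can be evaluated in bounded time.

For each $x$ we have $g(\varphi(x),\cdot)\le m(x,\cdot)$ almost everywhere. By lemma 4, at every Lebesgue point of the density of $\nu_\varphi$, $g$ is at least that density minus $3\zeta$. Hence $c_\varphi=\int g\,\mathrm dy\ge1-\eta/2$ if $W$ is large and then $\zeta$ is small.

Define $G$ by drawing $y$ with density $g/c_\varphi$ and then $u$ with density $f/m$. Both stages use rejection from uniform proposals. Their success probabilities are known multiples of $c_\varphi$ and $m(x,y)$, and are bounded below.

To sample $R$, draw from $P_x$ until an output is retained, discarding a good output with probability

$$\frac{(1-\eta)g(\varphi,y)}{c_\varphi\,m(x,y)}\le1-\eta/2.\tag{6}$$

An output is retained with probability exactly $\eta$. When $g>0$, the ratio (6) has the form $c/s$. Here $c$ is known and bounded below, and $s$ is the probability that one trial of each rejection sampler succeeds. Now

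$$\frac cs=\sum_{k\ge0}c(1-c)^k\Big(\frac{1-s}{1-c}\Big)^k,\qquad \frac{1-s}{1-c}\le1-c\eta/2.$$

A geometric number of calls to Huber's algorithm thus gives the coin (6) at bounded expected cost.

For any other job, let $G$ be the output law conditioned on being good, and use $(1-\eta)/\mathbb P(\text{good})$ in place of (6). ∎

### 4.2. Clusters of failures

Give each block $B$ independent *coins* $(B,1),(B,2),\dots$, each failing with probability $\eta$. Give it also a collection $U_B$ of independent streams of uniform random numbers, one for each stage of each job. The $i$th job in $B$ samples from $R$ if $(B,i)$ fails, and from $G$ otherwise. Jobs are executed row by row, and within a row in rounds, in a fixed local order. If we start from the empty white state and allow births only in a large rectangle, this produces the particle system with the correct law.

The coins alone control the number of jobs. Let $\partial A$ consist of the block $A$, its two neighbours in the row, and the four blocks having one of these as a parent. Let $(n_B)$ be the least solution with $n_B\ge1$ of

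$$n_B=\Big\lceil\frac{n_{B'}+n_{B''}}4\Big\rceil+3\sum_{A:\,B\in\partial A}\#\{i\le n_A:(A,i)\text{ fails}\},\tag{7}$$

where $B',B''$ are the parents of $B$. It is obtained by monotone iteration from $n\equiv1$.

By induction, $B$ has at most $n_B$ jobs. Indeed, a good initial job leaves at most $N/4$ particles. Every other survivor can be charged to the last job with a failed coin that handled it or deferred its birth. Such a job in $A$ is charged with at most $3N$ survivors, and these and its continuation jobs lie in $\partial A$. The same accounting shows that a block inside the birth rectangle with $n_B=1$ has a single, principal job, which samples from $G$.

Suppose that exactly the coins of a finite set $S$ fail, and put $e_B=n_B-1$. Since $\lceil(2+e)/4\rceil-1\le e/3$ for integers $e\ge0$, summing (7) over the rows up to any given one yields $\sum e_B\le\frac23\sum e_B+21|S|$. Therefore

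$$\sum_Be_B\le63|S|.\tag{8}$$

Where $n\equiv1$, the construction is local:

1. The summary of a type A block depends only on its own streams.
2. Two such summaries give $\varphi$ for a type B block, and hence its summary.
3. The summaries and the values of $\varphi$ of two adjacent type B blocks give the coloured input of the next type A block. Near their common side this follows from (L) and the paths included in $Y$.
4. This input gives the free paths of the type A block. The paths of that row give the inputs, and then the paths, of the next row.

Paths of neighbouring jobs penetrate a block by at most $T^2$, so they do not disturb these steps. Hence there is an absolute constant $r_0$ with the following property. If $B$ is *calm*, meaning that $n\equiv1$ within distance $r_0$ of it, then its input, its free paths and the field in it are fixed functions of the streams within distance $r_0$.

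Put $r=3r_0$. Call $S$ *active* if $i\le n_B$ for all $(B,i)\in S$. Its *support* is the set of blocks within distance $r$ of $\{B:e_B>0\}$. A *cluster* is a non-empty active set that is not a union of two non-empty active sets with disjoint supports. As (7) is local, active sets correspond bijectively to finite families of clusters with disjoint supports, and $e$ is additive over the family.

By (8) and the usual count of connected sets, there is an absolute constant $\kappa$ such that at most $\kappa^k$ clusters of $k$ coins have a given block in their support. Each such support has at most $\kappa k$ blocks, and the clusters can be listed in time $O(\kappa^k)$.

The blocks that a cluster prevents from being calm are surrounded by calm ones, whose barriers shield them from everything beyond. The field in them can therefore be computed row by row from the cluster and the streams on its support. In particular, for active $S$ the field in a bounded set is the same for all large birth rectangles. Denote it by $\gamma(S,U)$.

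For a cluster $S$, put $z(S)=\eta^{|S|}(1-\eta)^{\sum e_B-|S|}\le\eta^{|S|}$. For a finite set $\Lambda$ of blocks, let $S_\Lambda$ be a random active set, independent of $U$, whose first coins $(B,1)$ all have $B\in\Lambda$, with law proportional to the product of $z$ over its clusters. The next lemma is the representation we need.

**Lemma 6**
*Let $\eta<1/(2\kappa)$ and let $W$ be as in lemma 5.*

*(a) If $S$ has clusters $S_1,\dots,S_k$, then*

$$\mathcal H_D(\gamma(S,U))=\sum_Bh_B(U)+\sum_i\Delta_{S_i}(U).$$

*Here $h_B$ depends only on the streams within distance $r$ of $B$, and $\Delta_{S_i}$ only on those in the support of $S_i$. For a constant $K$ depending only on $W$,*

$$|h_B|\le K(|\alpha|+|\beta|),\qquad|\Delta_{S_i}|\le K(|\alpha|+|\beta|)\,|S_i|.\tag{9}$$

*(b) As $\Lambda$ exhausts the plane, $\gamma(S_\Lambda,U)$ converges to $\mathcal A$ in total variation on bounded sets.*

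*Proof.* (a) Let $h_B$ be the contribution of $B$ to $\mathcal H_D(\gamma(\emptyset,U))$, and $\Delta_{S_i}$ the change on passing to $\gamma(S_i,U)$. The decomposition follows from the locality just shown. A job produces length at most $2NT^2$, so (8) gives (9).

(b) Take independent coins, but declare the first coins outside $\Lambda$ successful. The set of failed coins with $i\le n_B$ is an increasing union of finite active sets, each of whose clusters contains a first coin in $\Lambda$. As $\sum(\kappa\eta)^k<\infty$, almost surely only finitely many clusters through any block consist of failed coins. The set is therefore finite. It equals $S$ with probability $\eta^{|S|}(1-\eta)^{|\Lambda|+\sum e_B-|S|}$, so it is a version of $S_\Lambda$.

This version increases with $\Lambda$, and its clusters near any block eventually stop changing. By locality, $\gamma(S_\Lambda,U)$ stabilizes on bounded sets. The particle systems driven by all the coins stabilize to the same field as their birth rectangles exhaust the plane.

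To identify this field, fix $s$ and let a second scale $W'$ tend to infinity, with corresponding $T'$. Take the birth rectangle $[-s-T'/2,-s+T'/2]\times[-W'/2,W'/2]$. Lemma 3(c) with $x=\emptyset$, followed by (P), shows that the field converges to $\mathcal A$ on bounded subsets of $\{t>-s\}$. As $s$ is arbitrary, (b) follows. ∎

## 5. Perfect simulation using rejection and spatial birth-and-death processes

### 5.1. All values of the parameters

For $\beta\ge0$, plain rejection from (A1) is exact. For $\beta<0$ the weight $\exp(-\mathcal H_D)$ is unbounded, so we first tilt the free paths. Let $D'$ be as in section 2.1, with $D'=D$ for the free boundary. Put $\varrho=\mathrm{diam}\,D'$ and $\sigma=e^{|\beta|\varrho}$, and stop paths on leaving $D'$.

At a turn, a path draws a *step*, consisting of a direction and a length $(\vartheta',s)$, with density $f=|\sin(\vartheta-\vartheta')|e^{-2s}\le1$. Choose $\tau>0$ so small that $\Sigma=\{s\le\varrho,\ s\cos\vartheta'\le\tau\}$ has area at most $1/(2\sigma)$. A *proposal path* draws its steps from $f^*=f/2+\mathbf 1_\Sigma/(2|\Sigma|)$. If it has $k$ edges, its *weight* is $\sigma^k\prod f/f^*$. Put $M_0=(2\sigma)^{\varrho/\tau+2}$.

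**Algorithm 1 (rejection).**

1. *Generate the entering particles and the births of (A1) in $D'$ at $M_0$ and $M_0^2$ times their usual intensities, respectively. Attach proposal paths.*
2. *Keep an entering particle with probability equal to its weight divided by $M_0$, and a birth with probability equal to the product of its two weights divided by $M_0^2$.*
3. *Perform the annihilations and colour by a fair coin, obtaining $\gamma$. Let $k$ be the total number of edges of the kept free paths.*
4. *If $\gamma$ satisfies the boundary condition, return it with probability $\sigma^{-k}\exp(-\mathcal H_D(\gamma)-|\alpha||D|)$. If it is not returned, go to 1.*

**Theorem 1**
*For all $\alpha,\beta\in\mathbb R$, and for free or empty boundary with $D$ as in section 2.1, algorithm 1 returns an exact sample after a finite expected number of random draws.*

*Proof.* A step in $\Sigma$ contributes at most 1 to the weight, and any other edge at most $2\sigma$. Apart from the last, a step outside $\Sigma$ takes time more than $\tau$. Weights are therefore at most $M_0$.

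Steps 1 and 2 thus produce the Poisson process of free paths with its law tilted by $\sigma^k$. As $\ell(\gamma)\le\varrho k$, the expression in step 4 is at most 1, and the returned configuration has the required law. Each step of a proposal path leaves $D'$ with probability at least $e^{-2\varrho}/2$, and each round returns the empty white configuration with positive probability. ∎

### 5.2. Weak interactions

Fix a small $\eta$, specified below, and then $W$ and $K$ as in lemmas 5 and 6. Put $\varepsilon=\eta/K$ and assume $|\alpha|+|\beta|\le\varepsilon$. We use two kinds of *objects* $o$, each with a support, a rate $\lambda(o)$ and an activity $a_o(U)$.

- A cluster $S$ has rate $(e\eta)^{|S|}$ and activity $z(S)\exp(-\Delta_S(U))$.
- A *spot* at $B$ is supported on the blocks within distance $r$ of $B$. It has rate $2\eta$ and activity $\eta-h_B(U)$.

By (9), $0\le a_o\le\lambda(o)$. In an auxiliary time running over $\mathbb R$, let *attempts* to create $o$ be born at rate $\lambda(o)$. Each attempt has a unit exponential lifetime, a uniform mark, and its own independent streams on its support. Its *ancestors* are the attempts alive at its birth whose supports meet its own.

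The window $V$ below is $D$ itself, except when sampling the thermodynamic limit. In that case $h_B$ and $\Delta_S$ are computed with $D=\mathbb R^2$.

**Algorithm 2 (clan of ancestors).**

1. *Generate the attempts alive at time 0 whose supports come within distance $r$ of a block meeting $V$. Generate their ancestors recursively.*
2. *Treat each attempt after its ancestors:*
   - *(i) on blocks shared with a kept ancestor, replace its streams by those of that ancestor, and call the result $U$;*
   - *(ii) keep it if its mark is below $a_o(U)/\lambda(o)$, unless both it and some kept ancestor are clusters.*
3. *Let $S$ be the union of the kept clusters alive at time 0. Take $U$ from the kept attempts alive at time 0, with fresh streams on all other blocks.*
4. *Return $\gamma(S,U)$ in $V$.*

**Theorem 2**
*There are constants $\varepsilon,c,C>0$ such that the following hold whenever $|\alpha|+|\beta|\le\varepsilon$.*

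*(a) For every bounded open convex $D$, algorithm 2 terminates almost surely and returns an exact sample of the free boundary field $\mathcal A_D^{[\alpha,\beta]}$. If $D$ is a rectangle with sides at least 1, its expected cost is at most $C|D|$.*

*(b) There is an isometry-invariant field $\mathcal A^{[\alpha,\beta]}$ in the plane with the following properties. For every rectangle $V$ with sides at least 1 and every bounded open convex $D\supset V$, the restrictions of $\mathcal A^{[\alpha,\beta]}$ and $\mathcal A_D^{[\alpha,\beta]}$ to $V$ are within $C|V|e^{-c\,\mathrm{dist}(V,\partial D)}$ of each other. Algorithm 2 samples $\mathcal A^{[\alpha,\beta]}$ in $V$ exactly, at expected cost at most $C|V|$.*

*Proof. Termination.* Generate attempts by *cells*, a cell being a block together with a unit interval of auxiliary time. When a cell is first needed, draw the attempts that meet it and discard those meeting a cell drawn earlier. For each $o$ whose support contains the block, their number is Poisson with mean $2\lambda(o)$.

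Start from the cells at time 0 within distance $r$ of a block $B$. From each attempt found, pass to the cells of its support at its birth time. Let $X$ be the total support size of the attempts so reached, which include the clan needed for $B$. By the bounds on clusters, we can fix $\eta<1/(2e^2\kappa^2)$ so that

$$\sum_{o:\,B\in\mathrm{supp}\,o}2\lambda(o)\,(4e)^{|\mathrm{supp}\,o|}\le1.\tag{10}$$

This choice does not depend on $W$. The exploration is dominated by a branching process. If $g_j$ is the mean of $4^X$ for its first $j$ generations from one cell, then $g_0=1$ and

$$g_{j+1}\le\exp\Big(\sum_{o:\,B\in\mathrm{supp}\,o}2\lambda(o)(4g_j)^{|\mathrm{supp}\,o|}\Big).$$

By (10), $g_j\le e$ for all $j$. Thus

$$\mathbb E\,4^X\le C,\tag{11}$$

and all clans are finite.

*Exactness.* Let $\Lambda$ be a finite set containing the blocks that meet $D$. Allow only spots in $\Lambda$ and clusters whose first coins lie in $\Lambda$. The total rate is then finite. The kept objects, with the streams on their supports, form a stationary Markov process that returns to the empty state in finite mean time.

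In this process, $o$ is born at rate $a_o(U)$ if it is compatible with the clusters present, missing streams being drawn afresh, and each object dies at rate 1. Detailed balance holds for the measure with density $\prod_oa_o(U)$ relative to the law of $U$, restricted to clusters with disjoint supports, with a factor $1/k!$ for $k$ spots at one block. This measure, normalized, is therefore the law at time 0.

Summing over the spots gives the factor $\prod_{B\in\Lambda}\exp(\eta-h_B(U))$. By lemma 6(a), the pair $(S,U)$ has the law of $(S_\Lambda,U)$ reweighted by $\exp(-\mathcal H_D)$.

Given clusters all occur in $S_\Lambda$ with probability at most $\prod\eta^{|S_i|}$. By (9), the second moment of the weight is hence at most a constant depending on $D$ times $\prod(1+(e^2\eta)^{|S|})$. The product runs over the clusters whose support meets $D$, and is finite. With lemma 6(b) and (A2), this shows that the law of the output converges to that of $\mathcal A_D^{[\alpha,\beta]}$ as $\Lambda$ exhausts the plane. Since clans are finite, the output eventually coincides with that of the unrestricted algorithm.

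*Cost.* To draw the clusters of $k$ coins in a cell, propose a Poisson number of mean $2(\kappa e\eta)^k$ and thin, listing the clusters only if something is proposed. As $\kappa^2e\eta<1$, the expected cost per cell is bounded.

Streams are generated only as they are read. Their law in step 2 is biased by earlier decisions, so we sum over those decisions. Given the objects and times in the clan of a block, there are at most $2^X$ possible sequences of decisions. For each fixed sequence, every attempt reads independent uniform streams. By lemma 5 and (8), the jobs then cost $O(1+X)$ on average.

The number of edges produced by a job has bounded moments, because $G$ and $R$ have bounded densities with respect to its original law. Annihilations, lengths and areas are computed in time polynomial in the number of edges. The expected cost per block is thus at most $C\,\mathbb E[(1+X)^{C}2^X]$, which is bounded by (11). A rectangle with sides at least 1 meets $O(|D|)$ blocks. This proves (a).

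*The limit.* Run the construction with $D=\mathbb R^2$. By (11), it defines a field $\mathcal A^{[\alpha,\beta]}$ in the whole plane, and the cost bound is unchanged. With the same attempts, the outputs in $V$ for $D$ and for $\mathbb R^2$ agree unless the clan of some block meeting $V$ involves a block not contained in $D$. By (11), this has probability at most $C|V|e^{-c\,\mathrm{dist}(V,\partial D)}$. The limit is therefore the same along every convex exhaustion of the plane. Its isometry invariance follows from that of (1) and (2). ∎

## 6. Conclusion

We have shown that length- and area-interacting Arak fields can be sampled exactly for all parameter values. For weak interactions, the free boundary field and its thermodynamic limit can be sampled in rectangles at linear expected cost. The second result rests on replacing contours by clusters of failed regenerations.

Theorem 2 is a statement about complexity. We have not computed $\varepsilon$, and the block size and the function $g$ of lemma 5 make algorithm 2 impractical as it stands. For $\alpha=0$ and $\beta\ge2$, the algorithms of Van Lieshout & Schreiber (2007) remain the ones to use. Efficient perfect sampling is still open for the empty boundary at high temperature, and near the phase transition, which the simulations of Nicholls (2001) place close to $\beta=1$.
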